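# A SHORT PROOF OF CORRECTED PAC BOUNDS FOR PARTIALLY OBSERVABLE MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**— Jain and Varaiya state two uniform sample complexity bounds for simulation-based value estimates, one for stationary policies and one for partially observed systems with memory. Neither can be proved as stated: we give a counterexample to both. We prove both after adding a term $\log N$, where $N$ is the effective number of states, and show that this term is necessary up to a factor $\log\log N$. The proof uses only Sauer's lemma and Hoeffding's inequality. It gives the original bounds, constants included, unless $N$ is very large. For partially observed systems we also obtain the original bound for every $N$ by changing the simulator.

## I. INTRODUCTION

The value of a policy in a Markov decision process (MDP) can be estimated by averaging the rewards of $n$ simulated runs. To compare the policies in a class $\Pi$, one drives them all with the same random numbers and asks how large $n$ must be so that

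$$\sup_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|<\epsilon\quad\text{with probability at least }1-\delta. \tag{1}$$

Theorems 1 and 2 of Jain and Varaiya [7] bound $n$ in terms of a pseudo-dimension $d$, the horizon $T$ and a bound $K$ on a density ratio, with no dependence on the state space.

These theorems are false at that strength. For every $n$ there is a finite MDP with $d=1$ and $K=2$ on which the error in (1) exceeds $2$ almost surely (Propositions 1 and 2). What we prove is therefore a correction, in two forms.

Theorems 1 and 2 below keep the hypotheses and the estimator of [7] and add the missing logarithm. They have a common proof. We round finitely many transition probabilities and group the policies with the same rounded values. There are few groups, and on most runs all the policies in a group follow the same path, so a union bound finishes the argument. This replaces the covering numbers of iterated maps, the convexity lemmas and the uniform convergence theorem used in [7]. Theorem 3 keeps the original bound for partially observed systems and changes the way actions are sampled.

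Among earlier work, Ng and Jordan [11] show that a badly chosen simulator can destroy uniform convergence, and Bartlett and Tewari [2] show that finite pseudo-dimension alone does not ensure it. Our examples also satisfy the density condition of [7] and use its simulator. They rest on a universal set in the sense of [1]. The grouping argument is the classical bracketing method [13, Sec. 2.4]. Counting the behaviours of policies by Sauer's lemma appears in Kearns, Mansour and Ng [10]; see also [9]. The use of truncated rejection sampling to obtain logarithmic dependence on a density ratio comes from smoothed online learning [5], [3]. We know of no earlier correction of [7]. We have not checked the later journal paper [8], and our statements concern [7] only.

## II. PRELIMINARIES

An MDP has countable state and action spaces $\mathcal X$ and $A$, transition probabilities $P_a(x,x')$, initial distribution $\lambda$, reward $r:\mathcal X\to[0,R]$ and discount factor $\gamma<1$. The value of a policy is $V(\pi)=\mathbb E\sum_{t\ge1}\gamma^tr(x_t)$.

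Fix $\epsilon>0$ and $0<\delta<1$. Let $T\ge1$ be the $\epsilon/2$-horizon time, so that $R\sum_{t>T}\gamma^t\le\epsilon/2$. Put

$$B=(T+1)R,\qquad \beta=\frac{\epsilon}{2B}.$$

In the notation of [7], $\beta=\alpha/R$. The truncated return $G^\pi=\sum_{t=1}^T\gamma^tr(x_t)$ lies in $[0,B]$, and $|V(\pi)-\mathbb EG^\pi|\le\epsilon/2$. Both facts remain true if the reward at time $0$ is counted. The estimate $\hat V(\pi)$ is the average of $G^\pi$ over $n$ runs. We assume $\beta\le1$, since otherwise (1) is trivial.

Both sample sizes claimed in [7] have the form

$$n\ge\frac{64}{\beta^2}\Big(\log\frac4\delta+2D\log Q\Big), \tag{2}$$

where

- $D=d$ and $Q=32eK^T/\beta$ for stationary policies, with $K\ge2$;
- $D=dT$ and $Q=32eKT/\beta$ for policies with memory, with $K\ge1$.

The sample size we obtain is

$$n\ge\frac{2}{\beta^2}\Big(\log\frac2\delta+D\log\frac{9TN^4}{\beta}\Big). \tag{3}$$

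In both cases $9T/\beta\le Q$. Hence **(2) implies (3) whenever $N\le Q^{15}$**, because then $9TN^4/\beta\le Q^{61}$. For arbitrary $N$ it suffices to add $8D\beta^{-2}\log N$ to the right side of (2).

A *question* about a real function $g$ has the form "is $g(u)\ge c$?". The *pseudo-dimension* of a class, written P-dim, is the largest number of questions to which its members give all possible lists of answers. We use two standard facts.

*Sauer's lemma* [12]. A class of pseudo-dimension at most $d$ gives at most $\sum_{j\le d}\binom mj\le(m+1)^d$ different lists of answers to any $m$ questions.

*Hoeffding's inequality* [6]. The average of $n$ i.i.d. variables in $[0,B]$ exceeds its mean by $s$ or more with probability at most $e^{-2ns^2/B^2}$. The same bound holds for the lower tail.

## III. THE SIMULATION MODEL

We number the states $0,1,2,\dots$.

*Definition 1 (Simple simulation model [7]):* A transition kernel $P$ has distribution function and simulation function

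$$F(x,y)=\sum_{y'\le y}P(x,y'),\qquad f(x,\omega)=\min\{y:F(x,y)\ge\omega\},\quad 0<\omega<1.$$

Suppose each policy $\pi$ induces kernels $P^\pi_1,P^\pi_2,\dots$. A *run* consists of $x_0\sim\lambda$ and independent uniform numbers $\omega_1,\dots,\omega_T$. On this run, $\pi$ follows the path $x_t=f^\pi_t(x_{t-1},\omega_t)$. The same $n$ independent runs serve all policies.

The first lemma forms the groups.

*Lemma 1:* Let $\mathcal P$ be a set of kernels and $\mathcal F$ the set of their simulation functions. Suppose that $\text{P-dim}(\mathcal P)\le d$ or $\text{P-dim}(\mathcal F)\le d$. For any integers $N,k\ge1$, the set $\mathcal P$ splits into at most $(N^3k)^d$ groups such that, within a group,

$$|F(x,y)-F'(x,y)|\le1/k\qquad\text{for all states }x,y<N. \tag{4}$$

*Proof:* Let $x,y$ range over the states below $N$, and let $c$ range over the multiples of $1/(Nk)$ in $(0,1)$. Under the first hypothesis, ask whether $P(x,y)\ge c$. Under the second, ask whether $f(x,c)\ge y+1$, that is, whether $F(x,y)<c$. Group the kernels by their answers. There are fewer than $N^3k$ questions, so Sauer's lemma gives the count.

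The answers determine each $P(x,y)$, or each $F(x,y)$, to within $1/(Nk)$. Since $F(x,y)$ is a sum of at most $N$ of the values $P(x,y')$, (4) holds in both cases. ■

The second lemma treats each group as a single policy. Set $k=\lceil 8TN/\beta\rceil$, so that $N^3k\le9TN^4/\beta$.

*Lemma 2:* Suppose that each policy visits a state $\ge N$ at one of the times $0,\dots,T$ with probability at most $\beta/4$. Suppose also that $\Pi$ splits into $C$ groups within which (4) holds at each time $1,\dots,T$. Then (1) holds for $n\ge2\beta^{-2}\log(2C/\delta)$.

*Proof:* Fix a group and one policy $\pi$ in it, with path $x_0,\dots,x_T$. Call a run *bad* if some $x_t\ge N$, or if

$$|\omega_t-F^\pi_t(x_{t-1},y)|\le1/k\quad\text{for some }1\le t\le T\text{ and }y<N.$$

Since $\omega_t$ is independent of $x_{t-1}$, a run is bad with probability at most $\beta/4+2TN/k\le\beta/2$.

On any other run, every policy in the group follows the path of $\pi$. Indeed, suppose that $\pi'$ has reached $x_{t-1}$. By (4), the numbers $F_t^{\pi'}(x_{t-1},y)$ and $F_t^\pi(x_{t-1},y)$ lie on the same side of $\omega_t$ for every $y<N$. As $x_t<N$, the policy $\pi'$ also moves to $x_t$.

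Let $G^-=0$ and $G^+=B$ on bad runs, and let $G^-=G^+=G^\pi$ on the others. Then

$$G^-\le G^{\pi'}\le G^+\ \text{ for all }\pi'\text{ in the group},\qquad \mathbb E(G^+-G^-)\le B\beta/2=\epsilon/4.$$

Apply Hoeffding's inequality with $s=\epsilon/4$ to the upper tail of $G^+$ and the lower tail of $G^-$, in every group. Outside an event of probability at most $2Ce^{-n\beta^2/2}\le\delta$, we get $\sup_{\pi'}|\hat V(\pi')-\mathbb EG^{\pi'}|<\epsilon/2$. Truncation at time $T$ adds at most $\epsilon/2$. ■

## IV. DISCOUNTED-REWARD MDPS

Let $\Pi$ be a class of stationary policies. Let $\mathcal P$ be the set of kernels $P_\pi(x,x')=\sum_a\pi(x,a)P_a(x,x')$, and let $\mathcal F$ be the set of their simulation functions. Theorem 1 of [7] asserts that (2) suffices under the hypotheses of the next theorem.

*Theorem 1:* Suppose that $\text{P-dim}(\mathcal F)\le d$ and that $\lambda P_\pi\le K\lambda$ for all $\pi\in\Pi$, where $K\ge2$. Let $N$ be the least integer with $\lambda\{x\ge N\}\le\beta/(8K^T)$. Then (1) holds for every $n$ satisfying (3) with $D=d$.

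*Proof:* By induction, the law of $x_t$ is at most $K^t\lambda$. Since $\sum_{t=0}^TK^t\le2K^T$, a policy visits a state $\ge N$ by time $T$ with probability at most $\beta/4$. Lemma 1 gives at most $(9TN^4/\beta)^d$ groups, which serve at all times. Apply Lemma 2. ■

The same proof works if $\text{P-dim}(\mathcal P)\le d$ is assumed instead, with no convexity. Since $N$ is always finite, the uniform convergence claimed in [7] is true.

*Corollary 1:* Theorem 1 of [7] holds as stated whenever $N\le Q^{15}$. In particular, it holds if $|\mathcal X|\le10^{33}$, or if $\lambda$ has mean at most $Q^{14}$.

*Proof:* The first claim is the comparison of (2) and (3) in Section II. For the second, $Q^{15}\ge(64e)^{15}>10^{33}$. For the third, Markov's inequality gives $N\le\lceil 8K^TQ^{14}/\beta\rceil\le Q^{15}$. ■

Some restriction of this kind is unavoidable.

*Proposition 1:* Let $\gamma=9/10$ and $R=\epsilon=1$, which fixes $T$. For every $n$ there are a finite MDP and a convex class $\Pi$, satisfying the hypotheses of Theorem 1 with $d=1$ and $K=2$, such that almost surely

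$$\sup_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|\ge9/4.$$

Thus Theorem 1 of [7] is false.

*Proof:* Choose distinct primes $p_{it}>2nT$ for $1\le i\le n$ and $1\le t\le T$, and let $M$ be their product. Take $\mathcal X=A=\{0,\dots,M+1\}$, and let action $a$ always lead to state $a$. For real $\theta\in[0,M]$, the policy $\pi_\theta$ draws its action, in every state, from

$$q_\theta=\frac1{2M}\,(\theta,1,1,\dots,1,M-\theta).$$

Let $\lambda=q_{M/2}$. Then $\lambda P_{\pi_\theta}=q_\theta\le2\lambda$. Each value $f_\theta(x,\omega)$ is monotone in $\theta$, so two questions have at most three lists of answers. Hence $\text{P-dim}(\mathcal F)\le1$. The same reasoning applies to $\mathcal P$ and $\Pi$.

Put $r(x)=1$ if $1\le x\le M$ and $x$ is coprime to $M$, and $r(x)=0$ otherwise. The proportion of $1,\dots,M$ coprime to $M$ is at least $1-\sum1/p_{it}\ge1/2$. So every step has expected reward at least $1/4$, and $V(\pi_\theta)\ge9/4$ for all $\theta$.

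Now let $\omega^i_t$ be the noise at step $t$ of run $i$, and put $u_{it}=\lceil2M\omega^i_t\rceil$. We have $F_\theta(x,y)=(\theta+y)/(2M)$ for $0\le y\le M$. Thus, for integer $\theta$, the state at that step is $0$, $M+1$ or $u_{it}-\theta$. By the Chinese remainder theorem, some integer $0\le\theta<M$ satisfies

$$\theta\equiv u_{it}\pmod{p_{it}}\qquad\text{for all }i,t.$$

This policy earns nothing at any step of any run, so $\hat V(\pi_\theta)=0$. ■

*Remarks.* 1. Counting the reward at time $0$ changes $\hat V$ by at most $1$, so the error still exceeds $\epsilon$. An infinite state space is obtained by adding states that are never visited.

2. In the example $N=M+2$. With the smallest admissible primes, Chebyshev's estimate gives $\log N=O(n\log n)$. So any valid replacement for (3) must be at least of order $\log N/\log\log N$ along these values of $N$.

3. The proof in [7] fails where it bounds the capacity of the reward class. Capacity is a supremum over all measures, whereas Lemma 3 of [7] concerns only the sampling measure. Also, the covering bound used there is for functions with values in $[0,1]$, whereas the values of $f$ are states. In our example $f_0,\dots,f_M$ differ pairwise with probability at least $1/2$, although $d=1$.

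4. No other way of simulating transitions can rescue the stationary bound while the initial states are shared. Take $\lambda$ uniform on $\{0,\dots,M-1\}$, the same reward, and deterministic policies $x\mapsto x+\theta\bmod M$. These preserve $\lambda$. Each question selects a cyclic arc of values of $\theta$, and three arcs give at most six lists of answers, so $\text{P-dim}(\mathcal F)\le2$. Every value is at least $9/2$. Yet $p_{it}>t$, so some $\theta$ has $p_{it}\mid x^i_0+t\theta$ for all $i,t$, and its estimate is $0$.

## V. PARTIAL OBSERVABILITY AND POLICIES WITH MEMORY

Now the controller sees only observations $y_t\sim\nu(\cdot\,|\,x_t)$ from a countable set. With history $h_t=(y_0,a_1,y_1,\dots,a_t,y_t)$, a policy draws $a_t$ from $\pi_t(h_{t-1},\cdot)$. The pair $z_t=(x_t,h_t)$ is a Markov chain on countable sets $\mathcal Z_t$, each of which we number in any fixed way. Its kernel is

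$$P^\pi_t\big((x,h),(x',(h,a,y))\big)=\pi_t(h,a)\,P_a(x,x')\,\nu(y\,|\,x'). \tag{5}$$

Let $\mathcal P_t$ be the set of these kernels and $\mathcal F_t$ the set of their simulation functions. In [7] only the $x'$-marginal of (5) is displayed, but the simulation functions of $\mathcal P_t$ are said to produce the whole of $z_t$. We therefore take $\mathcal P_t$ to mean (5). The remark below shows that this reading is needed.

The hypotheses of Theorem 2 of [7] are that there are probability measures $\lambda_{t+1}$ on $\mathcal Z_t$ such that, for $1\le t\le T$,

$$\text{P-dim}(\mathcal P_t)\le d,\qquad \Pr\nolimits^\pi(z_t=z)\le K\lambda_{t+1}(z)\quad\text{for all }\pi\in\Pi,\ z\in\mathcal Z_t. \tag{6}$$

Summing over $z$ shows that $K\ge1$. Let $\lambda_1$ be the law of $z_0$, which does not depend on $\pi$.

*Theorem 2:* Assume (6). Let $N$ be the least integer with $\sum_{t=0}^T\lambda_{t+1}\{z\ge N\}\le\beta/(4K)$. Then (1) holds for every $n$ satisfying (3) with $D=dT$. In particular, the bound (2) of [7] suffices whenever $N\le Q^{15}$.

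*Proof:* By (6), a policy visits a state $z\ge N$ by time $T$ with probability at most $\beta/4$. Apply Lemma 1 to each of $\mathcal P_1,\dots,\mathcal P_T$ and intersect the resulting partitions of $\Pi$. This gives at most $(9TN^4/\beta)^{dT}$ groups. Apply Lemma 2 to the chain $z_t$. ■

Here too, $\mathcal F_t$ may replace $\mathcal P_t$ in the hypothesis.

*Proposition 2:* The conclusion of Proposition 1 also holds for a partially observed system that satisfies (6) at all times with $d=1$ and $K=2$, under either reading of $\mathcal P_t$. Thus Theorem 2 of [7] is false for the simple simulation model.

*Proof:* Use the MDP of Proposition 1 with a single observation. Let $\pi_\theta$ draw its first action from $q_\theta$ and repeat that action forever. For $t\ge1$ the state $z_t$ is determined by $a_1$, so its law is at most twice its law under $\pi_{M/2}$. The kernels and their marginals are affine in $\theta$, so they have pseudo-dimension at most $1$.

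Name the actions, and with them the states, in the order in which the corresponding points $z_1$ are numbered. The first step is then simulated as in Proposition 1. All values are at least $9/4$, while an integer $\theta$ with $\theta\equiv u_{i1}\pmod{p_{i1}}$ for all $i$ has estimate $0$. ■

*Remark.* Modify this example so that the first action is a copy $\bar a$ of $a$ that leaves the state unchanged, and all later actions are $a$. The marginal kernels no longer depend on $\theta$, so their pseudo-dimension is $0$. The error is still at least $9/4-9/10>\epsilon$. A hypothesis on the marginals alone therefore cannot give even (3).

In contrast with the stationary case, a change of simulator removes $N$ altogether. Write the $(h_{t-1},a_t)$-marginal of $\lambda_{t+1}$ as $\ell_t(h)\,q_t(h,a)$, where $\ell_t$ and each $q_t(h,\cdot)$ are probability measures. Put

$$\eta=\frac{\beta}{4T},\qquad L=\frac K\eta,\qquad J=\Big\lceil\frac{K}{\eta^2}\Big\rceil.$$

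*Definition 2 (Rejection simulation model):* At step $t$ and history $h$, draw proposals $b_1,\dots,b_J$ from $q_t(h,\cdot)$ and uniform numbers $u_1,\dots,u_J$, all independently. Play the first $b_j$ with

$$\pi_t(h,b_j)\ge u_jL\,q_t(h,b_j), \tag{7}$$

or play $b_J$ if there is none. Then draw the next state and observation. Each draw is made as in Definition 1, from uniform numbers shared by all policies.

A run still uses $T$ transitions of the MDP. However, this simulator needs the measures $q_t$, and it evaluates the policy up to $J$ times per step.

*Theorem 3:* Assume (6), and let $\hat V(\pi)$ be the average return over $n$ runs of the rejection simulation model. Then (1) holds for every $n$ satisfying the original bound (2), with $D=dT$ and $Q=32eKT/\beta$.

The proof is in the appendix.

## VI. CONCLUSIONS

The sample complexity bounds of [7] omit a term logarithmic in the effective number of states. With that term restored, both follow from one rounding argument, without convexity or covering numbers. The original bounds hold whenever $N\le Q^{15}$ and fail in general. For partially observed systems, rejection sampling recovers the original bound with no restriction on $N$. We have not determined the best dependence on $T$.

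## APPENDIX

Only Theorem 3 needs the following standard form of the Vapnik–Chervonenkis inequality [4, Sec. 3], which we use with the usual convention that the suprema are measurable. Suppose a class of $[0,B]$-valued functions takes at most $\Delta$ different vectors of values on any $n$ points. Then, with probability at least $1-\delta$, all its averages over $n$ i.i.d. points differ from their means by at most

$$B\sqrt{\frac{2\log(2\Delta)}{n}}+B\sqrt{\frac{\log(1/\delta)}{2n}}\ \le\ B\sqrt{\frac{5\log(2\Delta/\delta)}{2n}}. \tag{8}$$

*Proof of Theorem 3:* We first bound the bias. Fix $\pi$, and let $p(h)=\Pr^\pi(h_{t-1}=h)$ in the true process. Call $h$ *light* if $p(h)\le\eta\,\ell_t(h)$. The light histories at step $t$ have total probability at most $\eta$. Taking marginals in (6) gives

$$p(h)\,\pi_t(h,a)\le K\ell_t(h)\,q_t(h,a),$$

so $\pi_t(h,\cdot)\le L\,q_t(h,\cdot)$ at every history that is not light. At such a history each proposal is accepted with probability $1/L$, and an accepted proposal has law $\pi_t(h,\cdot)$. All $J$ proposals are rejected with probability at most $e^{-J/L}\le e^{-1/\eta}\le\eta$.

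The simulated and true processes can therefore be coupled so that they first differ at step $t$ with probability at most $2\eta$. Their expected truncated returns differ by at most $2T\eta B=\epsilon/4$.

Next we count. By (5), each question about $\pi_t(h,a)$ is a question about $P^\pi_t$: choose $x,x',y$ with $P_a(x,x')\nu(y\,|\,x')>0$ and rescale the threshold. Fix the noise of $n$ runs. Among policies whose $n$ paths agree before step $t$, that step is determined by the same $nJ$ questions (7). For $0<s\le1$ we have $\sum_{j\le d}\binom mj\le s^{-d}(1+s)^m\le s^{-d}e^{sm}$. Applying Sauer's lemma once per step, the number $\Delta$ of vectors of returns satisfies

$$\log\Delta\le dT\log(1/s)+snJT.$$

Take $s=\beta^2/(24JT)$. Since $J\le17KT^2/\beta^2$, we have $1/s\le408KT^3/\beta^4\le Q^4$. By (2),

$$\log\frac{2\Delta}{\delta}\le\log\frac2\delta+4dT\log Q+\frac{n\beta^2}{24}\le\frac{n\beta^2}{12}.$$

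So (8) is at most $B\beta\sqrt{5/24}<\epsilon/4$. Adding the bias $\epsilon/4$ and the truncation error $\epsilon/2$ gives (1). ■

## REFERENCES

[1] N. Alon, B. Bukh and B. Sudakov, "Discrete Kakeya-type problems and small bases", *Israel J. Math.*, 174, pp. 285–301, 2009.

[2] P. L. Bartlett and A. Tewari, "Sample complexity of policy search with known dynamics", *Advances in Neural Information Processing Systems 19*, pp. 97–104, 2007.

[3] A. Block and Y. Polyanskiy, "The sample complexity of approximate rejection sampling with applications to smoothed online learning", arXiv:2302.04658, 2023.

[4] S. Boucheron, O. Bousquet and G. Lugosi, "Theory of classification: a survey of some recent advances", *ESAIM: Probability and Statistics*, 9, pp. 323–375, 2005.

[5] N. Haghtalab, T. Roughgarden and A. Shetty, "Smoothed analysis with adaptive adversaries", *Proc. FOCS*, 2021.

[6] W. Hoeffding, "Probability inequalities for sums of bounded random variables", *J. Amer. Statist. Assoc.*, 58, pp. 13–30, 1963.

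[7] R. Jain and P. Varaiya, "Extensions of PAC learning for partially observable Markov decision processes", EECS Department, University of California, Berkeley.

[8] R. Jain and P. Varaiya, "Simulation-based uniform value function estimates of Markov decision processes", *SIAM J. Control Optim.*, 45(5), 2006.

[9] Z. Jia, G. Li, A. Rakhlin, A. Sekhari and N. Srebro, "When is agnostic reinforcement learning statistically tractable?", arXiv:2310.06113, 2023.

[10] M. Kearns, Y. Mansour and A. Y. Ng, "Approximate planning in large POMDPs via reusable trajectories", *Advances in Neural Information Processing Systems 12*, 2000.

[11] A. Y. Ng and M. I. Jordan, "PEGASUS: A policy search method for large MDPs and POMDPs", *Proc. UAI*, 2000.

[12] N. Sauer, "On the density of families of sets", *J. Combin. Theory Ser. A*, 13, pp. 145–147, 1972.

[13] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.
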